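# When Can Spatial Quantile Functions Be Estimated From One Realization of a Nonergodic Max-Stable Field?

Claude

*Autonomous unpublished manuscript*

Spatial quantiles often have to be estimated without replicates. This appears hopeless for the max-stable fields of Schlather's construction, which are not ergodic. We prove a dichotomy that covers every stationary, weakly mixing spectral field on $\mathbb Z^d$ with a moment of order above one. Outside an explicit exceptional class, one realization and the spectral law together determine all the hidden Poisson points and the marginal scale, and distinct spectral laws give mutually singular fields. Inside that class, even the scale cannot be estimated consistently. We then consider monotone transforms of Gaussian spectral fields, assuming a spectral marginal cdf that is continuous and strictly increasing on $(0,\infty)$, and correlations that tend to zero and are positive at infinitely many lags. Here ranks alone determine the Poisson points, the correlations, and the transform up to scale. For slowly varying continuous margins, the quantile fused Lasso converges to a wrong, random level. On compact families of these models, a data-driven level makes it consistent with no parametric model for the margins, the transform, or the correlations. We prove consistency, not rates.

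KEY WORDS: Fused Lasso; Identifiability; Max-stable process; Nonergodicity; Spatial quantiles.

## 1. INTRODUCTION

Let $Y(s)$ be a random field with marginal cumulative distribution function (cdf) $F_s$ at site $s$. Its $\tau$th quantile function is the surface $q_\tau(s)=F_s^{-1}(\tau)$. Sun, Wang, and Fuentes (2016) wanted to estimate this surface from a single map of dependent, skewed data. They set max-stable models aside because inference for those models calls for replicates, and proposed a penalized quantile estimator instead. Their theorem assumes independent errors. Their spatial simulation, however, uses a location-scale transform of a max-stable field from Schlather (2002).

Schlather's construction is

$$X(s)=\max_{i\ge1}\,W_i(s)/\Gamma_i, \tag{1}$$

where $\Gamma_1<\Gamma_2<\cdots$ form a unit-rate Poisson process. The "storms" $W_i$ are independent copies of a stationary spectral field $W$, independent of $\Gamma$. All sites share the same $\Gamma_i$. Spatial averaging therefore reveals the conditional law given $\Gamma$, and a smoother estimates a conditional quantile. This article asks when the marginal quantile can still be recovered.

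Recovery is conceivable because the hidden variables obey a law of large numbers of their own, $\Gamma_i/i\to1$. If the ratios $\Gamma_i/\Gamma_1$ can be read from the conditional law, then $\Gamma_1$ follows, and the storms do the work of replicates. The difficulty is to separate infinitely many storms when only their maximum is seen.

For weakly mixing $W$ with a moment of order above one, Theorem 1 gives a necessary and sufficient condition for this separation when the law of $W$ is known. Theorem 2 achieves it from ranks alone, with $W$ unknown, for the transformed Gaussian storms of conditions A2 and A3 below. Theorem 3 turns these results into consistent estimators of slowly varying quantile surfaces, under regularity and compactness conditions. Theorem 4 shows that the exceptional class is a real obstruction, and that the condition on correlations cannot simply be dropped.

Section 2 gives the model, the estimator, and the theorems. Section 3 applies them to standard models, and Section 4 discusses their limits. All proofs are in the Appendix.

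## 2. METHODOLOGY

### 2.1 Background

The quantile fused Lasso combines the check loss of Koenker and Bassett (1978) with the penalty of Tibshirani et al. (2005). Madrid Padilla and Chatterjee (2022) obtained risk bounds for it, and Ghoshal and Chatterjee (2026) obtained pointwise bounds, both under independent errors.

Ergodicity of max-stable fields was characterized by Stoev (2008), Kabluchko and Schlather (2010), and Dombry and Kabluchko (2017). By the last criterion, no field (1) with a nonzero stationary $W$ is ergodic. Davis, Klüppelberg, and Steinkohl (2013) proved consistency of pairwise likelihood for mixing fields. Chenavier and Robert (2025) studied dependence parameters of Brown–Resnick fields on a fixed domain with known margins. The conditional product formula used below appears, for storms that are independent across sites, in Mai (2018).

The closest earlier work known to us is Hoang and Spodarev (2022). They estimated the normalized spectral density of a nonergodic harmonizable stable process from one path, by extracting terms of its Poisson series. Their terms are sinusoids, which the periodogram separates. The storms in (1) have no such frequencies.

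### 2.2 Model and Assumptions

Write $H$ for the cdf of $W(0)$ and $\bar w=EW(0)$. Then $U(s)=\exp\{-\bar w/X(s)\}$ is uniform on $(0,1)$. We observe

$$Y(s)=F_s^{-1}\{U(s)\},\qquad s\in\{1,\ldots,N\}^d,\quad n=N^d,$$

where the $F_s$ may depend on $N$. Sums over $s\sim s'$ count each lattice edge once. We use the following conditions.

**A1.** $W$ is a nonnegative, stationary, weakly mixing field on $\mathbb Z^d$, and $0<EW(0)^p<\infty$ for some $p>1$.

**A2.** $H$ is continuous and strictly increasing on $(0,\infty)$. An atom at zero is allowed.

**A3.** $W=\varphi(Z)$, where $\varphi$ is nondecreasing and $Z$ is a stationary standard Gaussian field. Its correlation satisfies $K(j)\to0$ as $|j|\to\infty$, and $K(j)>0$ for infinitely many lags $j$.

**A4.** The $F_s$ are continuous and $n^{-1}\sum_{s\sim s'}\|F_s-F_{s'}\|_\infty\le v_N$ for a given sequence $v_N$. The tuning parameter satisfies $\lambda\to\infty$, $\lambda/N\to0$, and $\lambda v_N\to0$.

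A family $\mathcal C$ of spectral laws is called *compact* if it is compact for convergence of finite-dimensional distributions and $\sup_{\mathcal C}EW(0)^p<\infty$ for some $p>1$.

A *configuration* is a strictly increasing positive sequence $\gamma$ for which $\gamma_i/i$ has a positive finite limit. It is a *unit* configuration if that limit is one. Let $Q_{W,\gamma}$ be the law of $\max_iW_i/\gamma_i$, and let $P_W$ be the law of (1).

The law $Q_{W,\gamma}$ is ergodic, being a factor of a countable product of weakly mixing systems. Hence the empirical distributions of $X$ over growing cubes converge almost surely to $Q_{W,\Gamma}$.

### 2.3 Recalibrated Fused Lasso

For $0<u<1$, let $\hat q_u$ be a measurably chosen minimizer of

$$\sum_s\rho_u\{Y(s)-q(s)\}+\lambda\sum_{s\sim s'}|q(s)-q(s')|,\qquad \rho_u(x)=x\{u-I(x<0)\}. \tag{2}$$

For $d=1$ this is the temporal criterion of Sun, Wang, and Fuentes (2016) with unit weights. We fix $\tau\in(0,1)$ and measure error on the probability scale,

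$$L(\hat q)=n^{-1}\sum_s|F_s\{\hat q(s)\}-\tau|.$$

An estimator is *consistent* if $L(\hat q)\to0$ in probability.

Given $\Gamma$, the cdfs of $X(s)$ and $U(s)$ are

$$G(x)=\prod_iH(\Gamma_ix),\qquad \Psi(u)=G\{\bar w/\log(1/u)\}. \tag{3}$$

Under A1 and A2, $\Psi$ is a random homeomorphism of $[0,1]$, and $V(s)=\Psi\{U(s)\}$ is conditionally uniform. The marginal $\tau$th quantile is thus the conditional quantile at level $\Psi(\tau)$. We estimate this level by a statistic $\hat\tau$ and report $\hat q_{\hat\tau}$.

### 2.4 Identification

A *threshold* is a vector $y=(y_s)_{s\in A}$ of positive numbers indexed by a finite set of sites. For $u>0$, put

$$h_y(u)=-\log P\{W(s)\le uy_s,\ s\in A\},\qquad a_y=\inf\{u:h_y(u)<\infty\}.$$

**Definition.** $W$ is of *finite type* if there are a number $b\ge1$ and a space $\mathcal E$ with the following properties:

- $\mathcal E$ is spanned by finitely many functions $u^{-z}(\log u)^m$, with $z\in\mathbb C$, $\operatorname{Re}z>1$, and integer $m\ge0$;
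- every $h_y$ agrees on $(ba_y,\infty)$ with a member of $\mathcal E$.

The space $\mathcal E=\{0\}$ is allowed.

**Theorem 1.** Suppose $W$ satisfies A1.

(a) If $W$ is not of finite type, there is a Borel map, depending only on the law of $W$, that returns $(\Gamma_i/\sigma)_{i\ge1}$ from $\sigma X$ almost surely, for every $\sigma>0$. In particular, it determines $\sigma$. Moreover, $P_W$ and $P_{W'}$ are mutually singular for every $W'$ that satisfies A1 and differs from $W$ in law.

(b) If $W$ is of finite type, then $\|P_{\sigma W}-P_W\|_{\rm TV}\to0$ as $\sigma\downarrow1$.

Distinct ergodic laws are always mutually singular. Theorem 1 says exactly which of these nonergodic laws keep that property. The next result requires no knowledge of the margins, $\varphi$, or $K$.

**Theorem 2.** Let $W$ and $W'$ satisfy A1–A3, and let $\gamma$ and $\gamma'$ be unit configurations. Suppose $Q_{W,\gamma}$ and $Q_{W',\gamma'}$ have the same bivariate copula at every lag. Then $\gamma=\gamma'$, $K=K'$, and $W'$ has the law of $cW$ for some $c>0$. In particular, the two models have the same level map $\Psi$.

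### 2.5 Asymptotic Properties

**Theorem 3.** Assume A4, and let $\mathcal C$ be a compact family of laws satisfying A1 and A2.

(a) For each $W\in\mathcal C$, the estimator $\hat q_\tau$ is inconsistent:

$$n^{-1}\sum_s|F_s\{\hat q_\tau(s)\}-\Psi^{-1}(\tau)|\to0\quad\text{in probability},$$

and $\Psi^{-1}(\tau)\ne\tau$ almost surely. Nevertheless, the proportion of sites with $Y(s)\le\hat q_\tau(s)$ tends to $\tau$ in probability.

(b) Suppose that one of the following holds:

1. $\mathcal C=\{W\}$, where $W$ is not of finite type, and the $F_s$ are generalized extreme value (GEV) cdfs whose unknown location, scale, and shape vary in a given compact set $\Theta\subset\mathbb R\times(0,\infty)\times\mathbb R$.
2. Every member of $\mathcal C$ satisfies A3, and the $F_s$ are subject only to A4.

Then there is a statistic $\hat\tau$ such that $E\,L(\hat q_{\hat\tau})\to0$, uniformly over $W\in\mathcal C$ and the permitted margins.

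By part (a), checking the in-sample proportion below the fitted surface cannot reveal the error.

**Theorem 4.** No estimator is consistent throughout either of the following models, although each has Fréchet margins that are constant in space.

(a) $Y=\sigma X$, where $W$ is known, satisfies A1, and is of finite type, and $\sigma$ ranges over a nondegenerate interval.

(b) $Y=X$, where $W$ ranges over a certain compact family of fields that are independent across sites, satisfy A1 and A2, and are not of finite type.

The fields in (b) are monotone transforms of Gaussian white noise, so only the last requirement of A3 fails. Their distinct laws are pairwise singular by Theorem 1, yet no single estimator works for all of them. Spatial correlation within storms therefore carries information that independence removes.

### 2.6 Computation

Problem (2) is a linear program. The statistic $\hat\tau$ averages a continuous function $\delta$ over all translates of a window in the grid, and is truncated to $[1/N,1-1/N]$. In case 1 of Theorem 3(b), $\delta$ is applied to the observations. In case 2, it is applied to the estimated conditional ranks

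$$\hat V(s)=\int_0^1I\{\hat q_u(s)<Y(s)\}\,du.$$

The function $\delta$ approximately minimizes a convex worst-case risk for predicting $\Psi(\tau)$, and its window grows slowly with $N$. We prove that such a function exists, but do not give an efficient algorithm for finding it.

## 3. APPLICATIONS TO STANDARD MODELS

A nonzero member of $\mathcal E$ cannot decay faster than every power at infinity, and cannot be bounded near zero. In either case its Mellin transform over $(1,\infty)$ or $(0,1)$ would lose its poles. Hence $W$ is not of finite type if $W(0)$ is unbounded with all moments finite, or if $P\{W(0)=0\}>0$.

Theorem 1(a) thus covers the following fields whenever $K(j)\to0$:

- the Schlather field, $W\propto Z_+$;
- the extremal-$t$ fields, $W\propto Z_+^\nu$ (Opitz 2013);
- the geometric Gaussian fields, $W\propto e^{\kappa Z}$ with $\kappa>0$ (Davison, Padoan, and Ribatet 2012).

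Finite type also occurs. If $0<c_1\le W\le c_2$, take $b=c_2/c_1$ and $\mathcal E=\{0\}$. Only finitely many storms are then visible. If $W$ is itself max-stable with $\alpha$-Fréchet margins, $\alpha>1$, then $h_y(u)\propto u^{-\alpha}$. This case includes the logistic model, and $\Gamma$ enters only through $\sum_i\Gamma_i^{-\alpha}$.

For a nonparametric family, let $\mathcal C_M$ consist of the fields in A3 for which $g(x)=\Phi^{-1}\{H(e^x)\}$ is locally absolutely continuous and

$$|g(0)|\le M,\qquad e^{-M(1+|x|)}\le g'(x)\le e^{M(1+|x|)}\ \text{a.e.},\qquad EW(0)^{1+1/M}\le M,$$

$$e^{-M|j|^2}\le K(j)\le M|j|^{-1/M}\quad(j\ne0).$$

Each $\mathcal C_M$ is compact, by the Arzelà–Ascoli theorem and Fatou's lemma. Letting $M$ grow slowly with $N$ in Theorem 3(b) gives one estimator that is consistent on all of $\bigcup_M\mathcal C_M$ under A4. This union contains the three models above with Matérn, Cauchy, or powered exponential correlation. In particular, it contains the dependence model simulated by Sun, Wang, and Fuentes (2016). The estimator need not be told which model holds.

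## 4. DISCUSSION

Under A1, with the spectral law known, finite type is the only obstruction to recovering the marginal scale from one realization. For transformed Gaussian storms satisfying A2 and A3, the spectral law and the margins may both be unknown.

Several questions remain open. We give no rates, so the results do not promise accuracy on a grid of practical size. Theorem 1 does not treat spectral fields that fail to be weakly mixing. Theorems 2 and 4 leave open the case of nonzero correlations of finite range. Theorem 3 concerns the edge penalty (2), and we have not analyzed adaptive weights or the neighbor-average penalty.

## APPENDIX: PROOFS

We use one standard measurability fact. If $\pi$ and $t$ are Borel maps between standard Borel spaces, and $t$ is constant on the fibers of $\pi$, then $t$ is a Borel function of $\pi$. This follows from Lusin's separation theorem (Kechris 1995, Section 14).

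### A.1 Two Lemmas on Dirichlet Series

Let $\mathcal M$ be the set of nonzero, purely atomic signed measures $\mu$ on $(0,\infty)$ that have finitely many atoms in each bounded interval and satisfy $\int x^{-z}d|\mu|<\infty$ for all $z>1$. Write $x_\mu$ for the smallest atom, and put

$$D_\mu(z)=\int x^{-z}\mu(dx),\qquad (f\star\mu)(t)=\int f(tx)\,\mu(dx).$$

We identify a configuration with its counting measure. Independence of the storms gives

$$-\log Q_{W,\gamma}\{X(s)\le ty_s,\ s\in A\}=(h_y\star\gamma)(t). \tag{A.1}$$

For $u_0>a_y$, Markov's inequality gives $h_y(u)\le Cu^{-p}$ on $(u_0,\infty)$. Thus (A.1) is finite when $t\gamma_1>a_y$ and infinite when $t\gamma_1<a_y$.

The first lemma adapts the transform method for mean-periodic functions (Schwartz 1947).

**Lemma 1.** Let $\mu\in\mathcal M$, and let $f$ be measurable with $|f(u)|\le Cu^{-p}$ on $(u_0,\infty)$, where $u_0>0$. Put $t_0=u_0/x_\mu$, and $\hat f(z)=\int_{u_0}^\infty f(u)u^{z-1}du$ for $\operatorname{Re}z<p$.

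(a) The function

$$R(z)=D_\mu(z)\hat f(z)-\int_{t_0}^\infty(f\star\mu)(t)\,t^{z-1}dt$$

extends holomorphically from $1<\operatorname{Re}z<p$ to $\operatorname{Re}z>1$.

(b) If $f\star\mu=0$ on $(t_0,\infty)$, then $\hat f$ extends meromorphically to $\mathbb C$. Every pole is a zero of $D_\mu$ of at least the same order, and all poles lie in a strip $p\le\operatorname{Re}z\le C_\mu$.

(c) If, in (b), there are finitely many poles, then $f$ agrees almost everywhere on $(u_0,\infty)$ with a linear combination of the functions $u^{-z}(\log u)^m$, where $z$ is a pole and $m$ is less than its order. If there are no poles, then $f=0$ almost everywhere there.

*Proof.* Rescale so that $u_0=x_\mu=1$. By Fubini's theorem,

$$R(z)=\int\!\!\int_1^xf(v)(v/x)^z\,\frac{dv}{v}\,\mu(dx).$$

Since $v\le x$, this function is holomorphic and bounded on $\operatorname{Re}z\ge p_1$ for each $p_1\in(1,p)$. This proves (a).

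The function $D_\mu$ is bounded on the same half-planes. It tends to $\mu(\{1\})\ne0$ uniformly as $\operatorname{Re}z\to\infty$. The identity $\hat f=R/D_\mu$ now gives (b).

For (c), note that $u^{-z_0}(\log u)^m$ has transform $m!/(z_0-z)^{m+1}$. Choose a combination $e$ of the stated form such that $B=\hat f-\hat e$ is entire. Fix $1<p_1<p_2<p$. Then $B$ is bounded on $\operatorname{Re}z\le p_2$ and tends to zero as $z\to-\infty$. Also $D_\mu B=R-D_\mu\hat e$ is bounded on $\operatorname{Re}z\ge p_1$, so $B$ is bounded far to the right.

Suppose $|B(z_k)|\to\infty$. Along a subsequence, $\operatorname{Re}z_k\to x\in[p_2,\infty)$. By Montel's theorem, we may also assume that $D_\mu(\cdot+\mathrm i\operatorname{Im}z_k)$ converges locally uniformly on $\operatorname{Re}z>p_1$. The limit is not identically zero, since it is close to $\mu(\{1\})$ far to the right. Take a small circle about $x$ on which it has no zero. The functions $B(\cdot+\mathrm i\operatorname{Im}z_k)$ are eventually uniformly bounded on that circle, and hence inside it. This is a contradiction.

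So $B$ is bounded, and $B=0$ by Liouville's theorem. Uniqueness of the Mellin transform gives $f=e$ almost everywhere. ∎

Changing $u_0$ alters $\hat f$ by an entire function. The poles therefore depend only on $f$, and not on $u_0$ or $\mu$.

The second lemma uses the random-phase description of Dirichlet series (Jessen and Wintner 1935). A similar Bessel product occurs in Hoang and Spodarev (2022).

**Lemma 2.** Let $z_k$ be nonrandom points with $\operatorname{Re}z_k>1$, $\operatorname{Re}z_k\to\alpha>1$, and $\operatorname{Im}z_{k+1}\ge\operatorname{Im}z_k+1$. Let $\mathcal L_\gamma$ be the law of $|\sum_i\gamma_i^{-\alpha}\zeta_i|$, where the $\zeta_i$ are independent and uniform on the unit circle. Almost surely, the empirical distributions of the sequence $|D_\Gamma(z_k)|$ converge to $\mathcal L_\Gamma$. For every configuration $\gamma$, the law $\mathcal L_\gamma$ has no atom at zero and determines $\gamma$.

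*Proof.* By Weyl's metric theorem, if the $\omega_k$ are separated by at least one, then $(\omega_kx)$ is equidistributed modulo $2\pi$ for almost every $x$ (Kuipers and Niederreiter 1974, Chapter 1, Section 4). Every nontrivial finite integer combination of the $\log\Gamma_i$ has a density. By Weyl's criterion, the vectors $(\Gamma_i^{-\mathrm i\operatorname{Im}z_k})_{i\ge1}$ are therefore almost surely equidistributed in the infinite torus. Since $\sum_i|\Gamma_i^{-\operatorname{Re}z_k}-\Gamma_i^{-\alpha}|\to0$, the first claim follows.

Conditioning on all $\zeta_i$ except $\zeta_1$ rules out an atom at zero. By rotation invariance, $\mathcal L_\gamma$ determines the characteristic function of the real part of the sum, which is $\prod_iJ_0(\gamma_i^{-\alpha}t)$. The least positive zero of this entire function determines $\gamma_1$. Divide out the first factor and repeat. ∎

Given the other points, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. Hence

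$$P\{D_\Gamma(z)=0\}=0\quad\text{for each fixed }z\text{ with }\operatorname{Re}z>1. \tag{A.2}$$

### A.2 Proof of Theorem 1

Call $W$ *resonant* if there are $\mu\in\mathcal M$ and $b\ge1$ such that $(h_y\star\mu)(t)=0$ for every threshold $y$ and every $t$ with $tx_\mu>ba_y$.

Suppose $W$ is resonant but not of finite type. Apply Lemma 1 to each $h_y$, with any $u_0>ba_y$, and let $\mathcal P$ be the set of all poles of all the $\hat h_y$. If $\mathcal P$ were finite, the orders of the poles would be bounded by those of the corresponding zeros of $D_\mu$. Lemma 1(c) and right-continuity would then make $W$ of finite type.

So $\mathcal P$ is infinite. It consists of zeros of $D_\mu$ in a strip $p\le\operatorname{Re}z\le C_\mu$, and it is symmetric under conjugation. We can therefore fix a sequence $z_k\in\mathcal P$ as in Lemma 2. This sequence is nonrandom.

**Recovery of the points.** Assume $W$ is not of finite type. If $W$ is not resonant, let $\Omega$ be the set of all configurations. Otherwise, let $\Omega$ consist of those $\gamma$ for which the empirical distributions of $|D_\gamma(z_k)|$ converge to $\mathcal L_\gamma$. In either case $\Omega$ is Borel, is invariant under dilation, and contains $\Gamma$ almost surely.

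Suppose distinct $\gamma,\gamma'\in\Omega$ satisfy $Q_{W,\gamma}=Q_{W,\gamma'}$. By (A.1), $W$ is resonant, with $\mu$ the difference of the two counting measures and $b=x_\mu/\min(\gamma_1,\gamma_1')$. Lemma 1(b) for this $\mu$ gives $D_\gamma(z_k)=D_{\gamma'}(z_k)$ for every $k$. Thus $\mathcal L_\gamma=\mathcal L_{\gamma'}$, so $\gamma=\gamma'$, a contradiction.

Hence $\gamma\mapsto Q_{W,\gamma}$ is injective on $\Omega$. The empirical law of $\sigma X$ is $Q_{W,\Gamma/\sigma}$, so the required Borel map exists.

**Mutual singularity.** Continue to assume that $W$ is not of finite type, and suppose $P_W$ and $P_{W'}$ are not singular. Then the distributions of their empirical laws are not singular. We can therefore couple two unit-rate Poisson processes so that

$$\mathcal A=\{Q_{W,\Gamma}=Q_{W',\Gamma'}\}$$

has positive probability. Use a common exponent $p$ for $W$ and $W'$. On $\mathcal A$,

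$$h_y\star\Gamma=h_y'\star\Gamma'\quad\text{for all }y. \tag{A.3}$$

We first show that $\Gamma'$ is almost surely a dilation of $\Gamma$ on $\mathcal A$.

*Case 1: $W$ is not resonant.* Fix one pair of configurations $(\beta,\beta')$ satisfying (A.3). Write $\Gamma\beta'$ for the multiset of products $\Gamma_i\beta_l'$. By Tonelli's theorem, on $\mathcal A$,

$$h_y\star(\Gamma\beta')=h_y'\star(\Gamma'\beta')=h_y\star(\Gamma'\beta).$$

If the multisets $\Gamma\beta'$ and $\Gamma'\beta$ differed, their difference would make $W$ resonant. So they are equal.

Let $\Lambda$ be the countable multiplicative group generated by the points of $\beta$ and $\beta'$. Almost surely the $\Gamma_i$ lie in distinct cosets of $\Lambda$, and so do the $\Gamma_i'$. Restricting the equality to the coset of $\Gamma_i$ gives $\Gamma_i\beta'=\Gamma_l'\beta$ for a unique $l$, and this correspondence is a bijection. Comparing smallest elements yields $\Gamma'=(\beta_1'/\beta_1)\Gamma$.

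*Case 2: $W$ is resonant.* Choose $y_k$ so that $z_k$ is a pole of $\hat h_{y_k}$. By (A.3) and Lemma 1(a), the function

$$D_\Gamma\hat h_{y_k}-D_{\Gamma'}\hat h'_{y_k}$$

extends holomorphically to $\operatorname{Re}z>1$. Here the different lower limits of integration contribute only an entire function. In particular, $\hat h'_{y_k}$ is meromorphic in that half-plane. Divide by $\hat h_{y_k}$, let $z\to z_k$, and use (A.2). Almost surely on $\mathcal A$,

$$D_\Gamma(z_k)=c_kD_{\Gamma'}(z_k),\qquad c_k=\lim_{z\to z_k}\hat h'_{y_k}(z)/\hat h_{y_k}(z).$$

The $c_k$ are nonrandom. Pass to a subsequence with $|c_k|\to c\in[0,\infty]$, and apply Lemma 2 along it to both processes. Both limit laws live on $(0,\infty)$, so $0<c<\infty$. Then $\mathcal L_\Gamma$ is $\mathcal L_{\Gamma'}$ scaled by $c$, which gives $\Gamma=c^{-1/\alpha}\Gamma'$.

Both processes are unit configurations, so in either case $\Gamma=\Gamma'$ almost surely on $\mathcal A$. Comparing where the two sides of (A.3) are finite gives $a_y=a_y'$.

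Now apply Lemma 1 to $f=h_y-h_y'$, with any $u_0>a_y$. A pole of $\hat f$ would be a fixed point at which $D_\Gamma$ vanishes with positive probability, contrary to (A.2). So there are no poles, and $h_y=h_y'$ by Lemma 1(c) and right-continuity. Since $y$ is arbitrary, $W$ and $W'$ have the same law. This proves (a).

**Finite type.** Enlarge $\mathcal E$ so that it is closed under dilation and conjugation, and let $\mathbf e=(e_1,\ldots,e_m)$ be a basis of real functions. Expression (A.1) is infinite if $t\gamma_1<a_y$. Otherwise, every $\gamma_i>b\gamma_1$ satisfies $t\gamma_i>ba_y$. Hence $Q_{W,\gamma}$ depends only on

$$T=\gamma\cap(0,b\gamma_1]\qquad\text{and}\qquad S=\sum_{\gamma_i>b\gamma_1}\mathbf e(\gamma_i).$$

The law $P_{\sigma W}$ is the mixture of $Q_{W,\gamma}$ over a Poisson process of rate $\sigma$. It suffices to show that the law of $(T,S)$ converges in total variation as $\sigma\downarrow1$.

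The likelihood ratio of $T$ is $\sigma^{|T|}e^{-(\sigma-1)b\gamma_1}$, which tends to one. Scheffé's lemma therefore handles $T$, and finishes the proof if $m=0$.

Given $T$, the vector $S$ has a density on $\mathbb R^m$. Indeed, by linear independence the analytic map $(x_1,\ldots,x_m)\mapsto\sum_l\mathbf e(x_l)$ has a Jacobian that is not identically zero. Given all later points, the first $m$ points beyond $b\gamma_1$ have a joint density.

Raising the rate from $1$ to $\sigma$ adds to $S$ an independent vector whose expected norm is at most $(\sigma-1)\int_{b\gamma_1}^\infty|\mathbf e|$. Translation is continuous in $L^1$, so the conditional laws of $S$ converge in total variation. Dominated convergence proves (b). ∎

### A.3 Proof of Theorem 2

Let $G(x)=\prod_iH(\gamma_ix)$, which is a homeomorphism from $(0,\infty)$ onto $(0,1)$.

**Step 1: The positive correlations.** We use the tail dependence coefficient of Ledford and Tawn (1996). Fix $j\ne0$ and put $r=K(j)$. Since $K$ tends to zero, $|r|<1$. Define

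$$p_i=1-H(\gamma_ix),\qquad J(x)=Q_{W,\gamma}\{X(0)>x,\ X(j)>x\}.$$

As $x\to\infty$, we have $\sum_ip_i\sim1-G(x)$. Let $\chi(t)$ be the probability that two standard normal variables with correlation $r$ both exceed $\Phi^{-1}(1-t)$. Then

$$\chi(p_1)\le J(x)\le\sum_i\chi(p_i)+\Big(\sum_ip_i\Big)^2. \tag{A.4}$$

The copula determines $\kappa=\liminf_{x\to\infty}\log J(x)/\log\{1-G(x)\}$. If $r\le0$, then $\chi(t)\le t^2$, so $\kappa\ge2$. If $r>0$, then $\chi(t)=t^{2/(1+r)+o(1)}$ as $t\to0$, and the upper bound in (A.4) gives $\kappa\ge2/(1+r)$.

The function $u^p\{1-H(u)\}$ is positive and continuous, and it tends to zero. So there are $u_l\to\infty$ at which it is at least as large as at every later point. At $x=u_l/\gamma_1$ we have $\sum_ip_i\le p_1\sum_i(\gamma_1/\gamma_i)^p$. The lower bound in (A.4) now gives $\kappa=2/(1+r)<2$ when $r>0$.

The copulas thus determine the lags at which $K$ is positive, and its values there.

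**Step 2: Continuation in the correlation.** For $0<v<1$, put

$$a_i(v)=\Phi^{-1}\big[H\{\gamma_iG^{-1}(v)\}\big].$$

These numbers increase with $i$, and $\Phi\{a_i(v)\}\ge v$. Also $1-\Phi\{a_i(v)\}=O(i^{-p})$, so $\sum_ie^{-a_i(v)^2/2}<\infty$.

Fix levels $v,v'$, and write $a_i=a_i(v)$ and $b_i=a_i(v')$. Let $\Phi_r$ and $\phi_r$ be the bivariate normal cdf and density. The copula at lag $j$, evaluated at $(v,v')$, equals $\Pi_1\{K(j)\}$, where

$$\Pi_m(r)=\prod_{i\ge m}\Phi_r(a_i,b_i).$$

The identity of Plackett (1954) states that

$$\partial_r\Phi_r(a,b)=\phi_r(a,b)=\frac1{2\pi\sqrt{1-r^2}}\exp\Big\{-\frac{(a+b)^2}{4(1+r)}-\frac{(a-b)^2}{4(1-r)}\Big\}.$$

For complex $|r|<1$ we have $\operatorname{Re}\{1/(1\pm r)\}\ge1/2$. The exponential therefore has modulus at most $e^{-(a^2+b^2)/4}$, and this bound is summable over $i$. Integrating from $r=0$ shows that $\Pi_m$ is holomorphic in the unit disk.

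The positive values of $K$ accumulate at zero. By Step 1 and the identity theorem, the copulas determine $\Pi_1$ on the whole disk.

**Step 3: Separating the storms.** Take $v+v'>1$. Then $a_i+b_i>0$, and $v+v'-1\le\Phi_r(a_i,b_i)\le1$ for real $r$. Consider

$$(\log\Pi_m)'(r)=\sum_{i\ge m}\phi_r(a_i,b_i)/\Phi_r(a_i,b_i).$$

For $-1<r\le0$, this sum lies between two positive constant multiples of

$$(1+r)^{-1/2}\exp\big[-(a_m+b_m)^2/\{4(1+r)\}\big].$$

The first term gives the lower bound. For the upper bound, factor out the displayed exponential and use the summability from Step 2. Hence

$$\lim_{r\downarrow-1}-4(1+r)\log\{(\log\Pi_m)'(r)\}=(a_m+b_m)^2.$$

Suppose $\Pi_m$ is known for all $v+v'>1$. Taking $v=v'$ determines $a_m(v')$ for $v'>1/2$. Taking $v'>\max(1/2,1-v)$ then determines $a_m(v)$ for every $v$, and division gives $\Pi_{m+1}$. By induction, the copulas determine every function $a_i$.

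Since $\Pi_1$ is strictly increasing on $(-1,1)$, they also determine the remaining values of $K$.

**Step 4: The common scale.** Let $H'$ and $G'$ be the cdfs of the second model, and put $\psi=(G')^{-1}\circ G$. Step 3 gives

$$H(\gamma_ix)=H'\{\gamma_i'\psi(x)\}\qquad\text{for all }i\ge1,\ x>0.$$

Put $c_i=\gamma_i/\gamma_1$ and $c_i'=\gamma_i'/\gamma_1'$. Compare this identity at $(i,x)$ and at $(1,c_ix)$. By A2, $\psi(c_ix)=c_i'\psi(x)$.

Iterating, $\log\psi(x)/\log x\to\log c_i'/\log c_i$ as $x\to\infty$, for every $i\ge2$. This ratio is therefore the same for all $i\ge2$. It tends to one as $i\to\infty$, so $c_i=c_i'$. Then $\gamma_1=\lim_ii/c_i=\gamma_1'$, and $\gamma=\gamma'$.

Finally, the continuous function $\psi(x)/x$ is invariant under dilation by each $c_{i+1}/c_i$. These factors exceed one and tend to one, so $\psi(x)=cx$ for a constant $c$. Thus $H(u)=H'(cu)$, and $W'$ has the law of $cW$. The constant cancels in (3). ∎

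### A.4 Proof of Theorem 3

Suppose $W_N\to W$ in $\mathcal C$. Then $H_N\to H$ on $(0,\infty)$, $\bar w_N\to\bar w$, and $1-H_N(u)\le Cu^{-p}$. For each configuration, dominated convergence gives $Q_{W_N,\gamma}\to Q_{W,\gamma}$ and $\Psi_N\to\Psi$ pointwise. Since the level maps are increasing homeomorphisms, both $\Psi_N$ and $\Psi_N^{-1}$ converge uniformly.

In particular, the joint law of $(V,\Psi(\tau))$ is continuous on $\mathcal C$. By compactness, it suffices to prove uniform statements along such sequences. We suppress the index $N$.

Put $p_u(s)=\Psi[F_s\{\hat q_u(s)\}]$. Then $Y(s)\le\hat q_u(s)$ exactly when $V(s)\le p_u(s)$.

**Lemma 3.** We have $\sup_un^{-1}\sum_s|p_u(s)-u|\to0$ in probability, uniformly over $\mathcal C$ and the margins in A4.

*Proof.* Let $D$ be a pseudometric on a box $P$ with sides at most $2m$. Joining sites by coordinatewise paths uses each edge for at most $m|P|$ ordered pairs. Hence

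$$|P|^{-1}\sum_{s,s'\in P}D(s,s')\le m\sum_{s\sim s'\text{ in }P}D(s,s'). \tag{A.5}$$

Take $m_1=\lfloor\lambda\rfloor$, and take integers $m_2\le N$ with $\lambda/m_2\to0$ and $m_2v_N\to0$. Partition the grid into boxes $B$ with sides in $[m_2,2m_2]$. Partition each $B$ into boxes $P$ with sides in $[m_1,2m_1]$.

By (A.5), we can choose sites $s_B\in B$ so that the grid average of $\|F_s-F_{s_B}\|_\infty$ is at most $m_2v_N$. By equicontinuity, the grid average of

$$\eta_s=\|\Psi\circ F_s-\Psi\circ F_{s_B}\|_\infty$$

tends to zero.

Let $\Delta_P$ be the Kolmogorov distance between the empirical distribution of $V$ on $P$ and the uniform law. For a fixed large cube $P_0$, the limit of $E\Delta_{P_0}$ is small, by the ergodic theorem and continuity in $W$. Tiling all but a vanishing fraction of $P$ by translates of $P_0$ shows that $\max_PE\Delta_P\to0$.

Fix $\epsilon>0$ and suppose $u+2\epsilon<1$. Choose $y$ with $\Psi\{F_{s_B}(y)\}=u+2\epsilon$, and let $A=\{s\in B:\hat q_u(s)>y\}$. Let $\operatorname{cut}(A)$ count the edges from $A$ to $B\setminus A$, and let $|\partial B|$ count the edges leaving $B$. Lowering $\hat q_u$ slightly on $A$ cannot decrease (2), so

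$$\sum_{s\in A}[I\{Y(s)\le y\}-u]+\lambda\operatorname{cut}(A)\le\lambda|\partial B|.$$

If $\eta_s\le\epsilon$, then $V(s)\le u+\epsilon$ implies $Y(s)\le y$. Put $\xi_s=I\{V(s)\le u+\epsilon\}-u-\epsilon$. Replace the indicator of $A$ by its mean on each $P$, and bound the error by (A.5). This gives

$$\Big|\sum_{s\in A}\xi_s\Big|\le\sum_{P\subset B}|P|\Delta_P+m_1\operatorname{cut}(A).$$

Since $m_1\le\lambda$, the last two displays yield

$$\epsilon|A|\le\lambda|\partial B|+\#\{s\in B:\eta_s>\epsilon\}+\sum_{P\subset B}|P|\Delta_P.$$

The right side does not depend on $u$, and its sum over all boxes is $o_p(n)$. Outside $A$ we have $p_u(s)\le u+2\epsilon+\eta_s$. This bound is trivial when $u+2\epsilon\ge1$.

The lower bound follows in the same way, by raising $\hat q_u$ on $\{s\in B:\hat q_u(s)<y\}$, with $y$ at level $u-2\epsilon$. Now let $\epsilon\to0$. ∎

**Part (a).** Apply $\Psi^{-1}$ to Lemma 3 to obtain the displayed limit. By (3), $\Psi(\tau)$ is strictly increasing in $\Gamma_1$ when the other points are fixed. Hence $P\{\Psi(\tau)=\tau\}=0$. The claim about the in-sample proportion follows from Lemma 3, because the empirical distribution of $V$ tends to the uniform law.

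For part (b), we pass from identification to uniform estimation by a standard decision-theoretic argument.

**Lemma 4.** Let $\{P_\theta\}$ be a weakly continuous family of laws of $(D,t)\in\mathbb R^{\mathbb Z^d}\times[0,1]$, indexed by a compact metric space. Suppose one Borel function of $D$ equals $t$ almost surely under every $P_\theta$. Then, for each $\epsilon>0$, some continuous $[0,1]$-valued function $\delta$ of finitely many coordinates satisfies $\sup_\theta E_\theta|\delta(D)-t|<\epsilon$.

*Proof.* For a prior $\pi$, consider $\int E_\theta|\delta(D)-t|\,\pi(d\theta)$. This is convex in $\delta$, and it is affine and continuous on the compact set of priors. For each prior its infimum over $\delta$ is zero, because continuous cylinder functions approximate the given Borel function in $L^1$ of the mixture law. The minimax theorem of Fan (1953) permits the infimum and supremum to be interchanged. ∎

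**Part (b), case 2.** The empirical law of $V$ gives the copulas of $Q_{W,\Gamma}$. By Theorem 2, one Borel function of $V$ equals $\Psi(\tau)$ throughout $\mathcal C$. Take $\delta$ from Lemma 4.

For every $\eta>0$,

$$|\hat V(s)-V(s)|\le2\eta+\eta^{-1}\int_0^1|p_u(s)-u|\,du.$$

By Lemma 3, $n^{-1}\sum_sE|\hat V(s)-V(s)|\to0$ uniformly. Let $\hat\tau_\epsilon$ be the average of $\delta$ applied to $\hat V$ over all translates of its window in the grid. Uniform continuity of $\delta$ on the unit cube, and stationarity given $\Gamma$, yield

$$\limsup_{N\to\infty}\ \sup E|\hat\tau_\epsilon-\Psi(\tau)|\le\epsilon, \tag{A.6}$$

where the supremum is over the model.

**Part (b), case 1.** Normalize $\bar w=1$. For $\vartheta=(\mu,\sigma,\xi)$, let $T_\vartheta(x)=\mu+\sigma(x^\xi-1)/\xi$, read as $\mu+\sigma\log x$ when $\xi=0$. Then $Y(s)=T_{\vartheta_s}\{X(s)\}$.

First consider constant parameters. Let $\gamma,\gamma'$ be unit configurations in the set $\Omega$ of Section A.2. Suppose $T_\vartheta(X)$ and $T_{\vartheta'}(X')$ have the same law, where $X\sim Q_{W,\gamma}$ and $X'\sim Q_{W,\gamma'}$. By A2, the two transforms have the same range. It follows that $T_{\vartheta'}^{-1}\circ T_\vartheta(x)=cx^k$ for some $c,k>0$.

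We claim that $k=1$. By symmetry, it suffices to exclude $k>1$. With $w(z)=EW(0)^z$, for $z>1$ we have

$$\gamma_1^{-z}w(z)\le EX(0)^z\le D_\gamma(z)\,w(z).$$

The same bounds hold for $X'$ with $\gamma'$, so $w(kz)\le C^zw(z)$ for $z\ge p$. Starting from $z=p$, all moments are finite. Jensen's inequality gives $w(z)^k\le w(kz)$, and hence $w(z)^{1/z}\le C^{1/(k-1)}$. Thus $W(0)$ is bounded, contrary to A2.

So $Q_{W,\gamma'}=Q_{W,\gamma/c}$. Injectivity on $\Omega$ gives $\gamma'=\gamma/c$, and $c=1$ because both are unit configurations. Therefore one Borel function of $T_\vartheta(X)$ equals $\Psi(\tau)$ for all $\vartheta\in\Theta$. Take $\delta$ from Lemma 4, and average it over windows of $Y$.

The risk of $\delta$ is uniformly continuous in the parameters at the finitely many sites of its window. The map from $\vartheta\in\Theta$ to its cdf has a uniformly continuous inverse. Since $v_N\to0$, the parameters are therefore nearly constant in all but a vanishing fraction of windows. This gives (A.6) again.

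**Conclusion.** In either case, let $\epsilon$ tend to zero slowly enough with $N$, and truncate as in Section 2.6. Then $\sup E|\hat\tau-\Psi(\tau)|\to0$. Lemma 3 is uniform in $u$, so $n^{-1}\sum_s|p_{\hat\tau}(s)-\Psi(\tau)|\to0$ in probability. Applying the equicontinuous maps $\Psi^{-1}$ gives $L(\hat q_{\hat\tau})\to0$ in probability, uniformly over the model. Since $L\le1$, its expectation also tends to zero. ∎

### A.5 Proof of Theorem 4

Two Fréchet cdfs $F,F'$ with shape one and different scales satisfy

$$\inf_y\{|F(y)-\tau|+|F'(y)-\tau|\}>0. \tag{A.7}$$

For (a), Theorem 1(b) provides two scales in the interval whose laws are within total variation distance $1/2$. By (A.7), no estimator is consistent at both.

For (b), let $\mathcal B$ be the set of nondecreasing sequences $\beta$ with $l/M\le\beta_l\le Ml$ for all $l$. Choose $M$ so that $P(\Gamma\in\mathcal B)>0$. Let $W_\beta$ be independent across sites, with cdf

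$$H_\beta(u)=\prod_l\Phi(\beta_lu),\qquad u>0.$$

These fields satisfy A1 and A2. They form a compact family, because $\mathcal B$ is compact, $H_\beta$ is continuous in $\beta$, and $EW_\beta(0)^2\le\sum_l\beta_l^{-2}$. Each is unbounded with all moments finite, so none is of finite type.

Draw $\beta$ and $\Gamma$ as independent unit-rate Poisson processes, conditioned to lie in $\mathcal B$. Given both, the observations are independent with cdf $\prod_{i,l}\Phi(\Gamma_i\beta_lx)$. The joint law of $(\beta,\Gamma,X)$ is therefore symmetric in $\beta$ and $\Gamma$.

Suppose an estimator is consistent for every $\beta\in\mathcal B$. Under this joint law, its loss for the Fréchet scale $\bar w(\beta)=\int_0^\infty(1-H_\beta)$ tends to zero in probability. By symmetry, so does its loss for the scale $\bar w(\Gamma)$. But $\bar w(\beta)$ is strictly decreasing in $\beta_1$, so it has no atoms, and the two scales differ almost surely. This contradicts (A.7). ∎
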